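# Weak-to-Strong Generalization Without the Strong Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student trained on a weak teacher's labels can become more accurate than the teacher. Lang, Sontag and Vijayaraghavan explain this by *expansion* of the example graph, and they pass to *robust* expansion to cover students that are only robust on average. We ask whether, under these assumptions, the student is needed at all. If robust expansion holds for a rich enough student class, it is not: the teacher's plurality vote along one short random path of neighbors satisfies both of their error bounds, with the same leading terms. When the teacher's mistakes expand $\eta$-robustly, the vote comes within $\varepsilon$ of its error floor after $O(\eta^{-1}\log(1/\varepsilon))$ queries, which is optimal. Ordinary expansion behaves in the opposite way. Even with the best possible constants, no rule that sees a bounded-radius neighborhood can be guaranteed to improve on the teacher. The same random paths also certify error bounds for all students at once, with no dependence on VC dimension.

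## 1 Introduction

Consider a rule that calls a review positive if it contains "incredible", calls it negative if it contains "horrible", and otherwise abstains. A pretrained model fitted to this rule corrects some of its mistakes and labels reviews on which it abstains. These effects, *pseudolabel correction* and *coverage expansion*, are forms of weak-to-strong generalization [1, 2].

Lang et al. [1] derive both effects from the neighborhood structure of the data. If mislabeled and unlabeled reviews have enough correctly labeled paraphrases, then a student that is consistent across paraphrases cannot copy the teacher's mistakes cheaply. They give two versions of the argument. One uses ordinary expansion and adversarially robust students. The other uses robust expansion and students that are robust on average. The resulting bounds have the same form.

In both versions the assumptions are mostly about the teacher and the neighborhoods. This suggests a question: **could the teacher correct itself, one input at a time, with no student and no training?** We show that the two versions give opposite answers.

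Our procedure walks from the input through a chain of paraphrases and returns the teacher's most frequent label along the way. Under robust expansion for a rich student class, this vote satisfies the bounds of [1] (Theorem 4.1). If the teacher's mistakes expand, it converges exponentially (Theorem 4.2), at a rate that no sampling procedure can beat by more than a constant factor (Theorem 4.3). The path length does not depend on the size of the input space, and the walk need not mix. The reason is that robust expansion, a statement about sets, forces a matching inequality between visit counts along individual paths.

Section 5 turns this observation into a test that covers all classifiers simultaneously. Section 6 shows that bounded-radius self-correction is impossible if either the robustness of the expansion or the richness of the class is dropped.

## 2 Related Work

Expansion-based guarantees for trained students appear in self-training [3], domain adaptation [4] and weak-to-strong generalization [1, 5]. The closest work on correcting the teacher directly is by He and Huang [6]. They smooth its predictions with a reversible Markov operator and show that, for an invariant target, the gain in squared risk equals the teacher's inconsistency along trajectories. Their results certify a gain. Ours bound the error that remains, determine how many queries are needed, and show when no local correction works. Label propagation [7, 8] also averages labels over a graph, but it uses the graph of a fixed sample, which can be empty even when the population expands.

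Several of our tools are borrowed:

- Plurality votes over random walks are used in Dinur's gap amplification [9].
- Our walk is the noise-and-denoise chain of Bengio et al. [10].
- Alon [11] used maximum flows to turn vertex expansion into a quadratic inequality, and Kwok, Lau and Lee [12] bound the spectral gap by global robust expansion. The assumption of [1] concerns only particular pairs of sets and gives no gap.
- We use the variance estimate of Kipnis and Varadhan [13] and the tilted-operator method for deviations of Markov chains [14, 15].
- Theorem 6.1 adapts the cluster trees of Kuhn, Moscibroda and Wattenhofer [16, 17], which we arrange to have perfect expansion in both directions.

The appendix proves the versions we need.

## 3 Setup and Shortcomings of One-Step Correction

**Notation.** We follow [1]. The input space $\mathcal X$ is finite, with a distribution $\mathbb P$ of full support. The true label is $y:\mathcal X\to\{1,\dots,k\}$, where $k\ge2$, and the teacher $\tilde y$ returns a label or abstains. The points of class $i$ split into $S_i^{good}$, $S_i^{bad}$ and $T_i$, according to whether the teacher is right, is wrong or abstains. Put $S_i=S_i^{good}\cup S_i^{bad}$ and assume $\alpha_i=\mathbb P(S_i^{bad}\mid S_i)\in(0,\frac12)$. Dropping the index denotes the union over classes. We write $\operatorname{err}(f,g\mid U)=\mathbb P(f(x)\ne g(x)\mid x\in U)$, averaging also over any randomness in $f$.

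Neighborhoods $\mathcal N(x)$ are nonempty and symmetric, and $K(x,\cdot)=\mathbb P(\cdot\mid\mathcal N(x))$ is the law of a random neighbor. Let
$$r(f,x)=K(x,\{x':f(x')\neq f(x)\}),\qquad \gamma(f)=\mathbb E\,r(f,x).$$
A classifier is $\eta$-robust at $x$ if $r(f,x)\le\eta$.

**Problem Setup.** We consider two kinds of procedure that have no student. Both may be randomized, and neither knows the instance in advance.

- A *sampling rule* starts from the input $x$. At any point it has seen, it may query the teacher or draw a random neighbor, using $K$ or either call in Definition 3.
- An *$R$-local rule* sees the whole subgraph induced by the points within distance $R$ of $x$, including their names, masses and pseudolabels.

### 3.1 Illustrative Example

The obvious procedure takes a majority over the neighbors of $x$. Suppose each class is a regular graph with uniform masses. Let each bad point have a fraction $a<\frac12$ of good neighbors, and each good point a fraction $b=a\alpha/(1-\alpha)$ of bad neighbors. For $\eta\ll b$, this instance has nearly perfect robust expansion (Appendix C). Yet every point agrees with most of its neighbors, so the majority reproduces the teacher exactly. A correction has to travel further than one step.

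### 3.2 Definitions

The example graph has edge weights $w(x,x')=\mathbb P(x)\mathbb P(x')\mathbf 1[x'\in\mathcal N(x)]$.

**Definition 1 (Robust expansion [1]).** Let
$$P_{1-\eta}(U,A)=\min_{V\subset\mathcal X}\{\mathbb P(V\mid A): w(V,U)\ge(1-\eta)\,w(\mathcal N(U),U)\}.$$
A collection of subsets of $B$ has $(c,q,\eta)$-robust expansion on $(A,B)$ if $P_{1-\eta}(U,A)>c\,\mathbb P(U\mid B)$ for each member $U$ with $\mathbb P(U\mid B)>q$.

The case $\eta=0$ is ordinary expansion. Except in that case, we take $c,\eta\in(0,1]$ and $q\ge0$.

**Definition 2.** For disjoint nonempty $A$ and $B$, we say that $B$ *$(c,q,\eta)$-expands into* $A$ if Definition 1 holds for the collection
$$U_V=\{x\in B:K(x,A\setminus V)\le\eta\},\qquad V\subset A .$$

Lang et al. impose Definition 1 on the sets of $\eta$-robust mistakes, or $\eta$-robust non-mistakes, of a student class $\mathcal F$. When $\mathcal F$ is unrestricted, either assumption implies Definition 2. Indeed, let $A$ and $B$ lie in class $i$, and predict $i$ on $A\setminus V$ and some $j\ne i$ elsewhere. The robust mistakes of this classifier on $B$ are exactly $U_V$. Exchanging $i$ and $j$ makes $U_V$ the set of robust non-mistakes.

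Our proofs use just one $V$ for each pair $(A,B)$, namely a minimum cut. So $\mathcal F$ is *rich enough* as soon as it contains that one classifier for each pair.

**Definition 3 (Round trip).** Let $K'=(I+K)/2$. A *forward call* at $x$ draws $z\sim K'(x,\cdot)$. A *reverse call* at $z$ draws $x'$ with probability proportional to $\mathbb P(x')K'(x',z)$. A *round trip* is a forward call followed by a reverse call.

If $\mathbb P(\mathcal N(x))$ is constant on each connected component, the two calls coincide, and a round trip is two lazy steps of $K$.

**Definition 4 (Path vote).** Given $x$, draw $J$ uniformly from $\{1,\dots,t\}$ and set $X_J=x$. Generate $X_{J+1},\dots,X_t$ by successive round trips, and independently generate $X_{J-1},\dots,X_1$ in the same way. The *path vote* $\hat y_t(x)$ is the label that the teacher gives most often on $X_1,\dots,X_t$. Abstentions are ignored, and ties go to the smallest label.

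The vote makes $t$ teacher queries and fewer than $2t$ sampler calls. It is also a $2t$-local rule.

## 4 Error Bounds for Self-Correcting Teachers

### 4.1 Matching the Student

Fix a class $i$, write $\alpha=\alpha_i$ and $c'=c/(1-\alpha+c\alpha)$, and define
$$\Phi_S(e)=\frac{e-\alpha(2c'-1)}{1-2c'\alpha},\qquad \Phi_T(e)=\frac{e-c_2\alpha}{c_1-(c_1+c_2)\alpha}.$$
Up to robustness terms and the threshold $q$, Theorems B.1 and B.2 of [1] bound a student's error on $S_i$ and $T_i$ by these functions of its weak error $e$. The vote satisfies the same bounds, measured against the best student.

**Theorem 4.1.** Let $p$ be the smallest mass of a set appearing in the relevant hypothesis below, and put
$$e_t=\min_f\Big\{\operatorname{err}(f,\tilde y\mid S_i)+\frac{t\,(\gamma(f)+\gamma(y))}{p}\Big\}+q+\sqrt{\frac{2}{\eta pt}},$$
where the minimum is over all classifiers.

(a) *Pseudolabel correction.* If $S_i^{good}$ $(c,q,\eta)$-expands into $S_i^{bad}$, then
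$$\operatorname{err}(\hat y_t,y\mid S_i)\le\Phi_S(e_t).$$

(b) *Coverage expansion.* If $T_i$ $(c_1,q,\eta)$-expands into $S_i^{good}$ and $(c_2,q,\eta)$-expands into $S_i^{bad}$, and $c_1>(c_1+c_2)\alpha$, then
$$\operatorname{err}(\hat y_t,y\mid T_i)\le\Phi_T(e_t).$$

For example, suppose $q=\gamma(y)=0$ and take $f=y$. As $t$ grows, the bound in (a) tends to $2\alpha(1-\alpha)(1-c)/(1-\alpha-c\alpha)$. This is exactly the guarantee of [1] for a perfectly robust student that fits the teacher as well as the truth does.

### 4.2 Exponential Rates

Lang et al. also study expansion from the bad and uncovered points into the good points (their Theorems C.3 and B.3). The first of these is the robust form of the assumption of Wei et al. [3]. In this setting the vote converges much faster.

**Theorem 4.2.** Suppose each $S_i^{bad}$ $(c_i,q,\eta)$-expands into $S_i^{good}$, and each nonempty $T_i$ $(c_i^T,q,\eta)$-expands into $S_i^{good}$. Let
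$$\kappa=\min_i\frac{c_i(1-\alpha_i)}{\alpha_i},\qquad \tau=\min_{i:\,T_i\neq\emptyset}\frac{c_i^T\,\mathbb P(S_i^{good})}{\mathbb P(T_i)},$$
and assume $\kappa>1$. Put $\beta=1-\kappa^{-1/2}$ and $s=\tau/(2\tau+4)$, with $s=1$ if $T=\emptyset$. Then
$$\operatorname{err}(\hat y_t,y)\le 2\exp\Big(-\frac{\beta^2s\,\eta\,t}{16}\Big)+t\,\gamma(y)+4q\Big(\mathbb P(T)+\frac{\mathbb P(S^{bad})}{\beta s}\Big).$$

The condition $\kappa>1$ is the one required by [1, Theorem C.3]. Treat $\kappa$ and $\tau$ as constants. If $0<\gamma=\gamma(y)\le\eta/2$, a suitable $t$ gives error $O(q+\frac\gamma\eta\log\frac\eta\gamma)$. This is within a logarithm of the $O(q+\gamma/\eta)$ terms in the student bounds.

If $q=\gamma(y)=0$, then $t=O(\eta^{-1}\log(n/\delta))$ relabels $n$ random examples with no mistakes, with probability $1-\delta$. Any supervised learner can then use them, whether or not it is robust.

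**Theorem 4.3 (Optimality).** Fix a rational $\alpha\in(0,\frac12)$, a constant $c\in(0,1)$, and $0<\eta\le\alpha(1-c)/8$. For every sampling rule that makes at most $t$ sampler calls, there is a binary instance such that:

- $T=\emptyset$, $\gamma(y)=0$ and $\alpha_1=\alpha_2=\alpha$;
- the collection of all subsets has $(c,0,\eta)$-robust expansion between $S_i^{good}$ and $S_i^{bad}$, in both directions;
- the rule has error at least $\alpha\exp\big(-8\eta t/(\alpha(1-c))\big)$.

Thus, for fixed $\alpha$ and $c>\alpha/(1-\alpha)$, reaching a small error $\varepsilon$ on such instances takes $\Theta(\eta^{-1}\log(1/\varepsilon))$ calls. This gives the parameter $\eta$ an operational meaning: $1/\eta$ is the cost of self-correction.

## 5 Checking Expansion

The test in [1, Section 5] covers ordinary expansion. Its sample size grows with a VC dimension, and its search for the worst set is heuristic. We avoid that search by testing the inequality that expansion is used to prove, namely that a set with a small boundary cannot be much rarer in $A$ than in $B$.

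For disjoint nonempty $A$ and $B$, the worst violation of this inequality over *all* sets is
$$D(\lambda)=\max_{W\subset\mathcal X}\big\{c\,\mathbb P(W\mid B)-\mathbb P(W\mid A)-\lambda\,\gamma(\mathbf 1_W)\big\}.$$
Draw $x\sim\mathbb P$ and the path of Definition 4, and let $N_U=\#\{j:X_j\in U\}$. Our statistic is
$$\Delta_t=\mathbb E\Big(\frac{c\,N_B}{t\,\mathbb P(B)}-\frac{N_A}{t\,\mathbb P(A)}\Big)_+ .$$

**Theorem 5.1.** Let $p=\min\{\mathbb P(A),\mathbb P(B)\}$.

(a) For every instance and every $\lambda\ge0$,
$$D(t/p)\ \le\ \Delta_t\ \le\ D(\lambda)+(\lambda+p^{-1/2})\sqrt{2/t}.$$

(b) If $B$ $(c,q,\eta)$-expands into $A$, then $\Delta_t\le q+\sqrt{2/(\eta pt)}$.

(c) Given $\mathbb P(A)$, $\mathbb P(B)$ and membership tests for $A$ and $B$, one can estimate $\Delta_t$ to within $\varepsilon$, with probability $1-\delta$, by averaging over $\lceil\log(2/\delta)/(2p^2\varepsilon^2)\rceil$ independent paths.

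As in [1], the membership tests require gold labels. For $(A,B)=(S_i^{bad},S_i^{good})$, part (a) and Lemma A.5 give
$$\operatorname{err}(f,y\mid S_i)\le\Phi_S\big(\operatorname{err}(f,\tilde y\mid S_i)+\Delta_t+t\gamma(f)/p\big)\quad\text{for every classifier } f.$$
So one estimated number certifies all students at once.

The upper bound in (a) is a converse. The proof of Theorem 4.1 uses expansion only through $\Delta_t$. Hence any assumption that makes $D(\lambda)$ small for a moderate $\lambda$ also lets the teacher correct itself.

## 6 When the Student Is Needed

Theorem 4.3 shows that sampling becomes expensive as $\eta\to0$. One might hope that at $\eta=0$ it is enough to inspect entire neighborhoods, as adversarial robustness does. This fails at every radius.

**Theorem 6.1 (Ordinary expansion is not local).** Fix $R\ge1$, a rational $\alpha\in(0,\frac12)$ and $\varepsilon>0$. For every $R$-local rule, there is a binary instance with uniform $\mathbb P$ such that:

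- $T=\emptyset$, $\gamma(y)=0$ and $|\alpha_i-\alpha|\le\varepsilon$;
- $\mathbb P(\mathcal N(U)\mid A)\ge\mathbb P(U\mid B)$ for all $U\subset B$, whenever $\{A,B\}=\{S_i^{good},S_i^{bad}\}$;
- the rule has error at least $\alpha-\varepsilon$.

These instances have $(c,0)$-expansion for every $c<1$ and every student class. By the second property, each connected component has the same fraction $\alpha_i$ of bad points. The perfectly robust classifier that best fits the teacher is therefore $y$ itself. That student has error zero, while the local rule gains essentially nothing.

Some richness of the student class is also necessary.

**Proposition 6.2.** Fix a rational $\alpha\in(0,\frac12)$, $0<\eta<\alpha$, $0<c<1-\eta/\alpha$ and $\varepsilon>0$. For every local rule, there is a binary instance satisfying the first and third conclusions of Theorem 6.1, and a two-element class $\mathcal F\ni y$, such that the robust mistake and non-mistake sets of $\mathcal F$ have $(c,0,\eta)$-robust expansion in both directions.

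## 7 Limitations & Conclusion

Ordinary and robust expansion give the same bounds for students, but for a rich class only robust expansion lets the teacher do the student's work locally. An expansion-based argument that the strong model is *necessary* should therefore rely on a restricted class, on small $\eta$, or on the difficulty of sampling neighbors.

The vote needs a neighbor sampler. That sampler may itself be a capable model, although it needs no task labels, and on irregular graphs it must support reverse calls. Our dependence on $\gamma$ is worse than the student's $\gamma/\eta$. Theorem 4.2 loses a logarithm, and optimizing $t$ in Theorem 4.1 gives order $(\gamma/\eta)^{1/3}$. We do not know whether these losses are necessary. Theorem 5.1 tests the consequence of expansion that the bounds need, and does not decide Definition 1 for a given class. We report no experiments.

## A Error bound proofs

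Inner products and norms are in $L^2(\mathbb P)$. Let $L$ be the round-trip kernel and let $\mathcal E(u)=\langle u,(I-L)u\rangle$. In a round trip $X\to Z\to X'$ with $X\sim\mathbb P$, the points $X$ and $X'$ are i.i.d. given $Z$. Hence $L$ is reversible with respect to $\mathbb P$.

Put $u^*(z)=\mathbb E[u(X)\mid Z=z]$. Then $\langle u,Lu\rangle=\mathbb E\,u^*(Z)^2$, so $0\preceq L\preceq I$ and
$$\mathcal E(u)=\mathbb E\big(u(X)-u^*(Z)\big)^2=\tfrac12(r_1^2+r_2^2),\tag{1}$$
where
$$r_1^2=\sum_{x,x'}\mathbb P(x)K(x,x')\big(u(x)-u^*(x')\big)^2,\qquad r_2=\|u-u^*\|.$$

When $x\sim\mathbb P$, reversibility makes $(X_1,\dots,X_t)$ a stationary $L$-chain that is independent of $J$. Write $\bar v=\frac1t\sum_jv(X_j)$. For every event $C$ determined by the path,
$$\mathbb E[\mathbf 1_C\,v(x)]=\mathbb E[\mathbf 1_C\,\bar v].\tag{2}$$
Each half of a stationary round trip changes the value of a classifier $f$ with probability $\gamma(f)/2$, so
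$$\mathbb P(f\text{ is not constant on the path})\le t\gamma(f).\tag{3}$$

### A.1 From sets to paths

A *$(\kappa,\eta)$-matching* of $B'$ into $A$ is a function $\pi\ge0$ on $B'\times A$ with
$$\sum_{x'}\pi(x,x')=\mathbb P(x),\qquad\sum_x\pi(x,x')\le\frac{\mathbb P(x')}\kappa,\qquad\pi(x,x')\le\frac{\mathbb P(x)K(x,x')}\eta .$$

**Lemma A.1.** If $B$ $(c,q,\eta)$-expands into $A$, then some $B'\subset B$ with $\mathbb P(B'\mid B)\ge1-q$ has a $(\kappa,\eta)$-matching into $A$, where $\kappa=c\,\mathbb P(A)/\mathbb P(B)$.

*Proof.* Form a network with capacity $\mathbb P(x)$ from the source to $x\in B$, capacity $\mathbb P(x)K(x,x')/\eta$ from $x$ to $x'\in A$, and capacity $\mathbb P(x')/\kappa$ from $x'$ to the sink. The cut whose source side meets $B$ in $U$ and $A$ in $V$ has capacity
$$\mathbb P(B\setminus U)+\frac1\eta\sum_{x\in U}\mathbb P(x)K(x,A\setminus V)+\frac{\mathbb P(V)}\kappa .$$
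For fixed $V$ this is minimized by $U=U_V$. Take a minimum cut of that form.

Every $x\in U$ sends at most an $\eta$ fraction of its edge weight to $A\setminus V$. So $\mathcal X\setminus(A\setminus V)$ is feasible in Definition 1, which gives $\mathbb P(V\mid A)\ge P_{1-\eta}(U,A)$. If $\mathbb P(U\mid B)>q$, expansion then gives $\mathbb P(V)>\kappa\mathbb P(U)$, and the capacity exceeds $\mathbb P(B)$. This is impossible, because the cut with $U=V=\emptyset$ has capacity $\mathbb P(B)$.

Hence $\mathbb P(U\mid B)\le q$. A maximum flow saturates the source arcs of $B'=B\setminus U$, since they cross a minimum cut. Its restriction to $B'\times A$ is the required matching. ∎

**Lemma A.2.** If $\pi$ is a $(\kappa,\eta)$-matching and $\Lambda=2/\eta+2/\kappa$, then for every $u$,
$$\sum_{x,x'}\pi(x,x')\big(u(x)-u(x')\big)^2\le\Lambda\,\mathcal E(u).$$

*Proof.* Write $u(x)-u(x')=(u(x)-u^*(x'))+(u^*(x')-u(x'))$. In $L^2(\pi)$, the two terms have norms at most $r_1/\sqrt\eta$ and $r_2/\sqrt\kappa$. Apply the triangle inequality, Cauchy–Schwarz and (1). ∎

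The next lemma says that the probability of any path event varies slowly with the input. It plays the role that robustness of the student plays in [1].

**Lemma A.3.** Let $C$ be determined by the path, and let $u(x)=\mathbb P(C\mid X_J=x)$. Then $\mathcal E(u)\le1/(2t)$.

*Proof.* Put $v=(I-L)u$, so $\mathbb Ev=0$. Since $0\preceq L\preceq I$, expanding in an eigenbasis gives
$$\mathbb E\,\bar v^2=\frac1{t^2}\sum_{j,l}\langle v,L^{|j-l|}v\rangle\le\frac2t\sum_{m\ge0}\langle v,L^mv\rangle=\frac2t\,\mathcal E(u).$$
By (2) and Cauchy–Schwarz,
$$\mathcal E(u)=\langle u,v\rangle=\mathbb E\big[(\mathbf 1_C-\tfrac12)\bar v\big]\le\tfrac12\sqrt{2\mathcal E(u)/t}.$$
Rearranging proves the lemma. ∎

For a pair $(A,B)$, let $h=c\mathbf 1_B/\mathbb P(B)-\mathbf 1_A/\mathbb P(A)$, so that $\Delta_t=\mathbb E(\bar h)_+$. By (2), every path event $C$ satisfies
$$\mathbb P(C\mid x\in A)\ge c\,\mathbb P(C\mid x\in B)-\Delta_t.\tag{4}$$
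Taking $C=\{\bar h>0\}$ in (2) and Lemma A.3 gives a function $u:\mathcal X\to[0,1]$ with
$$\Delta_t=\langle h,u\rangle,\qquad\mathcal E(u)\le1/(2t).\tag{5}$$

**Lemma A.4.** If $B$ $(c,q,\eta)$-expands into $A$, and both sets have mass at least $p$, then $\Delta_t\le q+\sqrt{2/(\eta pt)}$.

*Proof.* Take $u$ from (5) and $\pi$ from Lemma A.1. The row and column constraints on $\pi$ give
$$\langle h,u\rangle\le cq+\frac c{\mathbb P(B)}\sum_{x,x'}\pi(x,x')\big(u(x)-u(x')\big).$$
The total mass of $\pi$ is at most $\mathbb P(B)$. By Cauchy–Schwarz and Lemma A.2, the last term is at most $\sqrt{c^2\Lambda\mathcal E(u)/\mathbb P(B)}$. The lemma follows from (5) and
$$\frac{c^2\Lambda}{\mathbb P(B)}=\frac{2c^2}{\eta\,\mathbb P(B)}+\frac{2c}{\mathbb P(A)}\le\frac4{\eta p}.\qquad∎$$

### A.2 Pseudolabel correction and coverage expansion

The following is the closing calculation of [1], with a slack $\xi\ge0$ added.

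**Lemma A.5.** Let $g$ be a possibly randomized classifier, let $C$ be the event $g(x)=i$, and let $e=\operatorname{err}(g,\tilde y\mid S_i)$.

(a) If $\mathbb P(C\mid S_i^{bad})\ge c\,\mathbb P(C\mid S_i^{good})-\xi$, then $\operatorname{err}(g,y\mid S_i)\le\Phi_S(e+\xi)$.

(b) Suppose $c_1>(c_1+c_2)\alpha$. If $\mathbb P(C^c\mid S_i^{good})\ge c_1\mathbb P(C^c\mid T_i)-\xi$ and $\mathbb P(C\mid S_i^{bad})\ge c_2\mathbb P(C\mid T_i)-\xi$, then $\operatorname{err}(g,y\mid T_i)\le\Phi_T(e+\xi)$.

*Proof.* The classifier disagrees with the teacher whenever it is wrong on a good point or right on a bad one. Therefore
$$e\ge(1-\alpha)\,\mathbb P(C^c\mid S_i^{good})+\alpha\,\mathbb P(C\mid S_i^{bad}).$$

For (a), put $z=\mathbb P(C\mid S_i^{good})$ and $m_\pm=1-\alpha\pm c\alpha>0$. Then
$$e\ge1-\alpha-m_-z-\alpha\xi,\qquad\operatorname{err}(g,y\mid S_i)\le1-m_+z+\alpha\xi.$$
Eliminate $z$, and use $m_+\ge m_-$ and $2\alpha\le1$, to get
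$$\operatorname{err}(g,y\mid S_i)\le1-\frac{m_+}{m_-}(1-\alpha-e-\xi).$$
This equals $\Phi_S(e+\xi)$, because $m_-/m_+=1-2c'\alpha$.

For (b), put $z=\operatorname{err}(g,y\mid T_i)$. Then $e\ge(1-\alpha)c_1z+\alpha c_2(1-z)-\xi$. Solve for $z$. ∎

**Proof of Theorem 4.1.** Fix $f$, and suppose $f$ and $y$ are both constant on the path. Then either the path avoids $S_i$, or all its covered points lie in $S_i$. In both cases the plurality label disagrees with the teacher at no more visits to $S_i$ than $f$ does. Averaging over $J$ and using (3),
$$\operatorname{err}(\hat y_t,\tilde y\mid S_i)\le\operatorname{err}(f,\tilde y\mid S_i)+t(\gamma(f)+\gamma(y))/p.$$
The event $\{\hat y_t=i\}$ and its complement are determined by the path. By (4) and Lemma A.4, they satisfy the hypotheses of Lemma A.5 with $\xi=q+\sqrt{2/(\eta pt)}$. Both $\Phi_S$ and $\Phi_T$ are increasing, so the theorem follows. ∎

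### A.3 Exponential rates

**Lemma A.6.** Suppose $B'$ has a $(\kappa,\eta)$-matching into $A$, and let $\Lambda=2/\eta+2/\kappa$. For all $t$, all $\rho>1/\kappa$ and all $m>0$,
$$\mathbb P(N_{B'}-\rho N_A\ge m)\le\exp\Big(-\Big(1-\frac1{\rho\kappa}\Big)\frac m\Lambda\Big).$$

*Proof.* The triangle inequality in $L^2(\pi)$ and Lemma A.2 give, for every $u$,
$$\|u\mathbf 1_{B'}\|\le\kappa^{-1/2}\|u\mathbf 1_A\|+\sqrt{\Lambda\mathcal E(u)}.$$
Let $\theta=1/(\rho\kappa)$, and square using $(a+b)^2\le a^2/\theta+b^2/(1-\theta)$. The result is $\langle u,vu\rangle\le\mathcal E(u)$, where
$$v=\frac{1-\theta}{\Lambda}\,(\mathbf 1_{B'}-\rho\mathbf 1_A).$$
Viewing functions as multiplication operators, we get $L\preceq I-v\preceq e^{-v}$. Hence $\|L^{1/2}e^{v/2}\|\le1$. Since $L^{1/2}\mathbf 1=\mathbf 1$,
$$\mathbb E\exp\Big(\sum_jv(X_j)\Big)=\big\langle\mathbf 1,(L^{1/2}e^vL^{1/2})^t\mathbf 1\big\rangle\le1.$$
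Apply Markov's inequality. ∎

**Proof of Theorem 4.2.** Apply Lemma A.1 in each class and add the matchings, which use disjoint rows and columns. This gives a $(\kappa,\eta)$-matching of some $B'\subset S^{bad}$ into $S^{good}$, and a $(\tau,\eta)$-matching of some $T'\subset T$ into $S^{good}$. The omitted masses are at most $q\mathbb P(S^{bad})$ and $q\mathbb P(T)$.

By (3), $y$ is constant on the path except with probability $t\gamma(y)$. When it is constant, the vote can be wrong only if $N_{S^{bad}}\ge N_{S^{good}}$. We split this event into two cases.

*Case 1: $N_S\ge st$.* With $\rho=\kappa^{-1/2}$,
$$N_{S^{bad}}-\rho N_{S^{good}}\ge\beta N_{S^{bad}}\ge\beta st/2.$$
So at least one of $N_{S^{bad}\setminus B'}$ and $N_{B'}-\rho N_{S^{good}}$ is at least $\beta st/4$. By Markov's inequality, the first has probability at most $4q\mathbb P(S^{bad})/(\beta s)$. For the second, apply Lemma A.6 with $1-1/(\rho\kappa)=\beta$ and $\Lambda\le4/\eta$. Its probability is at most $\exp(-\beta^2s\eta t/16)$.

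*Case 2: $N_S<st$.* This requires $T\ne\emptyset$, and it gives
$$N_T-\tfrac2\tau N_{S^{good}}>t-st(1+2/\tau)=t/2.$$
So at least one of $N_{T\setminus T'}$ and $N_{T'}-\frac2\tau N_{S^{good}}$ is at least $t/4$. The first has probability at most $4q\mathbb P(T)$. By Lemma A.6, the second has probability at most
$$\exp\Big(-\frac{\eta\tau t}{16(\eta+\tau)}\Big)\le\exp(-s\eta t/16).$$
Adding these bounds proves the theorem. ∎

## B Checking expansion: proof of Theorem 5.1

Part (b) is Lemma A.4. Part (c) is Hoeffding's inequality, since $0\le(\bar h)_+\le1/p$.

For the lower bound in (a), fix $W$. By stationarity,
$$c\,\mathbb P(W\mid B)-\mathbb P(W\mid A)=\mathbb E\,\frac1t\sum_jh(X_j)\mathbf 1_W(X_j).$$
The average is at most $(\bar h)_+$ when $\mathbf 1_W$ is constant on the path, and at most $1/p$ otherwise. By (3), its expectation is at most $\Delta_t+t\gamma(\mathbf 1_W)/p$.

For the upper bound, take $u$ from (5). By (1), $r_1^2+r_2^2\le1/t$. Apply the definition of $D(\lambda)$ to the sets $\{u^*>z\}$ and integrate over $z\in[0,1]$:
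$$\langle h,u^*\rangle\le D(\lambda)+\lambda\sum_{x,x'}\mathbb P(x)K(x,x')\,|u^*(x)-u^*(x')|\le D(\lambda)+\lambda(r_1+r_2).$$
Here $r_1+r_2\le\sqrt{2/t}$. Also $\langle h,u-u^*\rangle\le\|h\|\,r_2\le\sqrt{2/(pt)}$. Adding the two estimates finishes the proof. ∎

## C Lower bound proofs

Each instance is built by *mirroring* a graph whose points are marked good or bad. Take two copies of equal mass, with $y=1$ on one and $y=2$ on the other. Let the teacher be right on the good points and wrong on the bad ones. Name the points by a uniformly random permutation. We bound the error averaged over names, so some fixed naming attains the bound.

### C.1 Theorem 4.3

Choose a rational $b$ with $\eta/(1-c)<b\le2\eta/(1-c)$, and let $a=b(1-\alpha)/\alpha$. Then
$$b<a\le\frac{2\eta}{\alpha(1-c)}\le\frac14.$$
Take a $d$-regular graph as in Section 3.1, with $d\ge t/a$. A fraction $\alpha$ of its points are bad, each bad point has $ad$ good neighbors, and each good point has $bd$ bad neighbors. For sufficiently divisible sizes, one can build it from disjoint complete bipartite graphs between the sides and disjoint cliques within them. Mirror this graph.

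*Expansion.* Let $U\subset S_i^{bad}$, and let $V$ capture a $1-\eta$ fraction of its edge weight. At least $(a-\eta)d|U|$ of the captured edges end at good points, and each good point receives at most $bd$ of them. Thus
$$\mathbb P(V\mid S_i^{good})\ge(1-\eta/a)\,\mathbb P(U\mid S_i^{bad}).$$
In the other direction the factor is $1-\eta/b$. Both factors exceed $c$.

*Error.* The graph is regular, so any sampler call can be simulated with one draw from $K$. Generate names lazily, giving the $j$th distinct point encountered the $j$th name in a random list. Condition on this list and on the rule's coins.

Let $\mathcal G$ be the event that every draw returns a new point with pseudolabel $\tilde y(x)$. For each $x$,
$$\mathbb P(\mathcal G\mid x)\ge(1-a-t/d)^t\ge(1-2a)^t\ge e^{-4at}.$$
On $\mathcal G$, the output is a function of $\tilde y(x)$ alone. Any such function errs on mass at least $\alpha$. The error is therefore at least $\alpha e^{-4at}$, which gives the stated bound. ∎

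### C.2 Theorem 6.1

**Lemma C.1.** Suppose a marked graph has a set of good points and a set of bad points, each of mass at least $m$. Suppose the rooted $R$-balls of all these points are isomorphic, by maps that preserve masses and whether a point has the same mark as the root. Then every $R$-local rule has average error at least $m$ on the mirrored instance.

*Proof.* Fix a label $\ell$. The named balls of all the chosen points with pseudolabel $\ell$ have the same distribution, so the rule outputs $\ell$ with the same probability at each of them. Among these points, mass at least $m/2$ has true label $\ell$, and mass at least $m/2$ does not. Sum over the two labels. ∎

**Construction.** Let $H=R+1$. Choose positive integers with $d_1/d_2=\alpha/(1-\alpha)$ and $d_{m+1}=Md_m$ for $2\le m\le H$, where $M$ is large.

A *type* is a subset of $\{0,\dots,H\}$ that contains $0$ or $1$ and has no two consecutive elements. The *children* of a type $\sigma$ with maximum $\ell$ are the types $\sigma\cup\{m\}$ for $\ell+2\le m\le H$, and $\sigma$ is their *parent*. The types $\{0\}$ and $\{1\}$ are not children, and we declare each to be the other's parent. The types then form a tree.

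A point of type $\sigma$, with $\max\sigma=\ell$, has

- $d_{\ell+1}$ neighbors of the parent type;
- $d_m-d_{m-1}$ neighbors of each child type $\sigma\cup\{m\}$.

Disjoint complete bipartite graphs realize these degrees whenever the numbers of points $n_\sigma$ are sufficiently divisible and satisfy
$$n_{\{1\}}=\frac{d_1}{d_2}\,n_{\{0\}},\qquad n_{\sigma\cup\{m\}}=\frac{d_m-d_{m-1}}{d_{m+1}}\,n_\sigma\le\frac{n_\sigma}M .$$

We may assume that the girth exceeds $2R+1$. Since free groups are residually finite, there is a finite group $\Gamma$ with one element $g_e$ per edge such that no nonempty reduced word of length at most $2R+1$ in the $g_e$ is trivial. Orient the edges. Replace each point $x$ by $\{x\}\times\Gamma$, and each edge $e=(x,x')$ by the edges joining $(x,g)$ to $(x',gg_e)$. This preserves the degrees and proportions of all types, and a short cycle would give a short trivial reduced word.

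Two-color the tree of types, marking $\{0\}$ good and $\{1\}$ bad. Give the points equal mass and mirror the graph. As $M\to\infty$, the masses of types $\{0\}$ and $\{1\}$ tend to $1-\alpha$ and $\alpha$. This gives the first conclusion.

**Expansion.** Work in one copy. Let $\mu(\sigma)$ be the mass of type $\sigma$ conditional on its side, good or bad. For large $M$, the values of $\mu$ on the children of $\sigma$ sum to at most $\mu(\sigma)$. Define, from the leaves upward,
$$F(\sigma)=\mu(\sigma)-\sum_{\sigma'\text{ child of }\sigma}F(\sigma').$$
By induction, $0\le F\le\mu$. Add these identities with sign $+$ for good types and $-$ for bad types. The term of every child cancels, leaving $F(\{0\})-F(\{1\})=1-1=0$.

Spread $F(\sigma)$ evenly over the edges between type $\sigma$ and its parent, counting the pair $\{0\},\{1\}$ once. By biregularity, the total at each point equals its conditional mass. We have therefore coupled $\mathbb P(\cdot\mid S_i^{good})$ and $\mathbb P(\cdot\mid S_i^{bad})$ along edges. This gives $\mathbb P(\mathcal N(U)\mid A)\ge\mathbb P(U\mid B)$ in both directions.

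**Indistinguishability.** Write $x\sim_sx'$ if the types of $x$ and $x'$ have the same elements greater than $H-s$. Then $\sim_s$ implies $\sim_{s-1}$, and all points of types $\{0\}$ and $\{1\}$ are equivalent under $\sim_R$.

We claim that, for $1\le s\le R$, the $\sim_s$-class of a point determines its number of neighbors in each $\sim_{s-1}$-class. Put $j=H-s\ge1$, and let the point have type $\sigma$ with maximum $\ell$.

*Case 1: $\ell>j$.* The class determines $\ell$, and hence all the degrees. The neighboring types arise by deleting $\ell$ or adding some $m\ge\ell+2$. Their elements above $j+1$ are therefore determined too.

*Case 2: $\ell\le j$.* The number of neighbors whose type has no element above $j+1$ is
$$d_{\ell+1}+\sum_{m=\ell+2}^{j+1}(d_m-d_{m-1})=d_{j+1}.$$
For each $j+2\le m\le H$, exactly $d_m-d_{m-1}$ neighbors have $m$ as their only element above $j+1$. There are no other neighbors, and none of these counts depends on $\sigma$. This proves the claim.

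The $R$-balls are trees. Given two roots equivalent under $\sim_R$, match their balls level by level, keeping matched points at depth $r$ equivalent under $\sim_{R-r}$. For a matched pair at depth $r<R$, their predecessors, if any, lie in the same $\sim_{R-r-1}$-class. By the claim, their remaining neighbors can be matched class by class.

Marks alternate along edges, so this isomorphism preserves agreement with the root's mark. For large $M$, Lemma C.1 gives error at least $\alpha-\varepsilon$. ∎

### C.3 Proposition 6.2

Take disjoint edges of equal total mass, each joining a good point to a bad point. Split the mass of each edge in the ratio $(1-\delta):\delta$, where $0<\delta<\min\{\varepsilon,\frac12\}$. Let the heavy endpoint be bad in a fraction $\alpha$ of the edges. Mirror this graph, and let $\mathcal F=\{y,3-y\}$. Then $\alpha\le\alpha_i\le\alpha+\delta$ and $\alpha_i<\frac12$.

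Let $\{A,B\}=\{S_i^{good},S_i^{bad}\}$. The only robust mistake or non-mistake sets in $B$ are $\emptyset$ and $B$. All edges have equal weight, so discarding an $\eta$ fraction of the weight loses mass at most $\eta\mathbb P(S_i)\le\eta\mathbb P(A)/\alpha$ from $A$. Hence $P_{1-\eta}(B,A)\ge1-\eta/\alpha>c$.

All heavy endpoints have isomorphic balls at every radius. Lemma C.1 gives error at least $\alpha(1-\delta)\ge\alpha-\varepsilon$. ∎
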